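\documentclass{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\lmo}{\mathrm{lmo}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Frank-Wolfe without Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

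\begin{document}
\maketitle

\begin{abstract}
Projected stochastic gradient descent converges with one gradient sample per iteration, but stochastic Frank-Wolfe does not. Its convergent variants use growing batches, growing inner loops, or a stored vector that accumulates gradient information. We study what is possible without these devices.

First, we solve in closed form, at interior points, the conical decomposition problem that boosted Frank-Wolfe solves approximately. This gives a Frank-Wolfe method with one sample and one linear minimization per iteration that stores no vector except its iterate. It reaches any accuracy $\varepsilon$ on every compact convex subset of $\R^n$, provided the stochastic gradients have a bounded second moment. The objective may be convex or quasar-convex, or smooth and nonconvex with accuracy measured by a regularized gap. For fixed $n$, the expected number of iterations is $\mathcal{O}(\varepsilon^{-(n+4)})$.

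Second, we prove that $\Omega(\varepsilon^{-(n-3)})$ iterations are necessary for such methods, in a linear-span model where only combinations of oracle answers pass from one iteration to the next. With $K$ oracle calls and $b$ samples per iteration, this model has a noise floor of order $\sigma D/\sqrt{bK}$, where $\sigma^2$ is the variance and $D$ the diameter. For smooth objectives, a variant of boosting reaches the floor in a number of iterations independent of $n$. Going a constant factor below it takes exponentially many iterations in $n$, even for a linear objective, once $n$ is large compared with $K$, $b$ and the number of stored vectors.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Frank-Wolfe (FW) algorithm \cite{fw,jaggi} minimizes a function over a compact convex set by moving towards the answers of a linear minimization oracle (LMO). It is useful when this oracle costs much less than a projection. With stochastic gradients, however, it loses a basic property of projected gradient descent: small steps no longer average out the noise.

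The reason is that the LMO is nonlinear. On $[-1,1]$, let the stochastic gradient equal $3$ with probability $1/3$ and $-1$ otherwise. The mean gradient is positive, so the minimizer is $-1$. The oracle nevertheless answers $+1$ two times out of three, and FW with steps $1/t$ converges to $1/3$. The usual remedy is to make the query accurate, through growing batches \cite{hazanluo,reddi} or through a gradient estimator kept across iterations \cite{mokhtari,zhang,nazykov}.

Boosting suggests another remedy. The boosted FW algorithm of Combettes and Pokutta \cite{boost} calls the LMO several times in order to write the negative gradient as a nonnegative combination of feasible directions. An exact decomposition reproduces the sampled gradient, so it would need no variance reduction. Nandhan, Khademi and Silveti-Falls \cite{source} recently extended boosting to stochastic and nonconvex problems. Their analysis still relies on variance-reduced estimators, and their bounds do not improve with the number of boosting rounds. This leaves two questions. Is variance reduction necessary for stochastic FW? How much of it can boosting replace?

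\paragraph{Contributions} We answer these questions with three results.

\emph{An unbiased Frank-Wolfe step:} We query the LMO in a uniformly random direction and let the gradient enter only through the step size. For an explicit step size, the expected displacement is a multiple of the negative gradient, up to a correction supported near the boundary (Theorem~\ref{thm:decomp}). The resulting method uses one sample and one LMO call per iteration and has no gradient estimator. Under a second-moment bound on the stochastic gradients, it reaches accuracy $\varepsilon$ on any compact convex set in $\mathcal{O}(\varepsilon^{-(n+4)})$ expected iterations for fixed $n$ (Theorem~\ref{thm:ufw}). For convex objectives, which may be nonsmooth, a version with one integer counter converges almost surely (Corollary~\ref{cor:as}). To our knowledge, no such method was known for general constraint sets.

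\emph{What boosting buys:} For smooth objectives, $K$ rounds of a modified boosting procedure applied to a plain batch of $b$ samples give error $\mathcal{O}(\sigma D/\sqrt{bK})$. The number of iterations does not depend on the dimension (Theorem~\ref{thm:boost}). Thus multiplying the number of LMO calls lowers the noise floor as much as multiplying the batch size does.

\emph{A matching lower bound:} We consider linear-span methods whose queries use at most $M$ vectors from earlier iterations, all built from oracle answers. If $n\geq2(M+2K+b)$, reaching an error $\varepsilon$ below the floor takes at least
\[
\frac12\left(\frac{c\,\sigma D}{\varepsilon\sqrt{bK}}\right)^{n-M-2K-b+1}
\]
iterations in expectation, where $c>0$ is an absolute constant (Theorem~\ref{thm:lower}). Within this model the floor is therefore sharp, and the exponent $n+4$ is optimal up to an additive constant.

In these results, error means the functional-value gap for quasar-convex objectives and a regularized FW gap for nonconvex ones. Together they show that variance reduction is not needed for convergence. What a stored estimator provides is an exponential saving in the number of iterations.

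\paragraph{Related work} Hazan and Luo \cite{hazanluo} and Reddi et al.\ \cite{reddi} analyze stochastic FW with batches that grow with the accuracy. One sample per iteration suffices if past gradients are accumulated \cite{hazankale,mokhtari,zhang}, or if auxiliary sequences driven by the gradients are stored \cite{asgari}. Many estimators are treated together in \cite{nazykov}, and with boosting in \cite{source}. Stochastic sign descent \cite{safaryan} removes the bias of the sign map by randomized rounding, which uses the explicit description of the cube. Our step uses only the LMO.

The classical lower bounds \cite{jaggi,lan} count the total number of LMO calls and are of order $1/\varepsilon$. Linear-span models have recently been used for strongly convex sets \cite{grimmer} and for online learning \cite{weibel}. Those bounds allow unlimited memory and are polynomial. The memory-query tradeoffs of \cite{marsden,blanchard} concern exact first-order oracles and count bits. We know of no earlier lower bound that shows the need for a stored gradient estimator in projection-free optimization.

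Several of our tools are known. The weights in our step come from Wachspress coordinates \cite{wachspress}, in the polar-body form developed in geometric modeling \cite{ju,warren}. The fact that the untruncated weights reproduce the current point is their linear precision property. We add a gradient term and a truncation that remains valid on the boundary. The inner loop of Theorem~\ref{thm:boost} is that of conditional gradient sliding \cite{lanzhou}, and we treat nonconvexity by the Moreau envelope argument of Davis and Drusvyatskiy \cite{davis}. That theorem is a short combination of these two ideas, and its sharpness is the new point. The base of our hard instance is a standard approximation of the ball by a polytope with few vertices; see, e.g., \cite{flm}.

\section{Preliminaries}\label{sec:prelim}

We study the problem
\begin{equation}\tag{P}\label{eq:P}
\min_{x\in\cC}f(x),
\end{equation}
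where $n\geq2$, the set $\cC\subset\R^n$ is nonempty, compact and convex, and $f$ is continuously differentiable. The set may have empty interior. We access it through an oracle that returns a point $\lmo(g)\in\argmin_{s\in\cC}\ip{g}{s}$.

Besides the FW gap $\gap(x)=\max_{y\in\cC}\ip{\nabla f(x)}{x-y}$, we use the regularized gap \cite{fukushima}
\[
\gap_L(x):=\max_{y\in\cC}\left\{\ip{\nabla f(x)}{x-y}-L\|x-y\|^2\right\}.
\]
Let $D>0$ be an upper bound on the diameter of $\cC$. Restricting $y$ to the segment from $x$ to $\lmo(\nabla f(x))$ gives
\begin{equation}\label{eq:gaps}
0\leq\gap_L(x)\leq\gap(x)\leq\max\left\{2\,\gap_L(x),\;2D\sqrt{L\,\gap_L(x)}\right\}.
\end{equation}
In particular, both gaps vanish exactly at the critical points of \eqref{eq:P}.

\paragraph{Assumptions} Each result states which of the following it uses.

\begin{assumption}[$L$-Smoothness]\label{as:smooth}
For all $x,y\in\cC$, we have $\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|$.
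\end{assumption}

\begin{assumption}[Quasar-Convexity]\label{as:qc}
There are a minimizer $x^\star$ and a number $\rho\in{]0,1]}$ such that $\ip{\nabla f(x)}{x-x^\star}\geq\rho\,(f(x)-f(x^\star))$ for all $x\in\cC$.
\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{as:noise}
The samples $\xi$ are independent and identically distributed, and $\E\nabla f(x,\xi)=\nabla f(x)$ for all $x\in\cC$. Moreover, for all $x\in\cC$,
\[
\text{(a)}\quad\E\|\nabla f(x,\xi)-\nabla f(x)\|^2\leq\sigma^2,\qquad\text{or}\qquad\text{(b)}\quad\E\|\nabla f(x,\xi)\|^2\leq G^2.
\]
\end{assumption}

\paragraph{Notation} Norms are Euclidean. We write $f^\star$ for the optimal value and $F_t=f(x^t)-f^\star$. The symbol $\E_t$ denotes expectation given everything that precedes iteration $t$. We treat two settings together, through an error measure $\err$ and a constant $\Psi_0$:
\begin{align*}
&\text{\emph{quasar-convex setting} (Assumption~\ref{as:qc}):}&\err(x)&=\rho\,(f(x)-f^\star),&\Psi_0&=D^2;\\
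&\text{\emph{nonconvex setting} (Assumption~\ref{as:smooth}, $L>0$):}&\err(x)&=\gap_L(x),&\Psi_0&=2F_0/L.
\end{align*}
Convex functions fall in the first setting with $\rho=1$.

\section{Methods}\label{sec:methods}

\subsection{Boosting in Closed Form}

Given $x\in\cC$ and a vector $g$, boosting looks for oracle answers $v^k$ and coefficients $\lambda_k\geq0$ with $\sum_k\lambda_k(v^k-x)\approx-g$. We replace this sum by an expectation over a single random query.

Fix a length $\kappa>0$ and let $\theta$ be uniform on the unit sphere. Define
\begin{equation}\label{eq:weights}
\begin{gathered}
v=\lmo(-\theta),\qquad h=\ip{\theta}{v-x},\qquad w=\frac{\kappa}{\max\{h,\kappa\}},\\
\lambda=w^n\bigl(2\|g\|-w\ip{\theta}{g}\bigr),\qquad z=w^n+n\left(1-h/\kappa\right)_+.
\end{gathered}
\end{equation}
The number $h\in[0,D]$ is the distance from $x$ to the supporting hyperplane with outer normal $\theta$. Since $0<w\leq1$, we have $0\leq\lambda\leq3w^n\|g\|$ and $0<z\leq n+1$. We put $Z(x)=\E_\theta[z]$, which does not depend on $g$.

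The two terms of $\lambda$ have different roles. Away from the boundary, the weight $w^n$ balances the vectors $v-x$ so that their mean is zero. The weight $-w^{n+1}\ip{\theta}{g}$ then tilts this mean in the direction $-g$.

\subsection{Step Size Strategy}

Algorithm~\ref{alg:ufw} uses a multiple of $\lambda$ as its FW step size. It requires neither the constant $L$ nor any function value. The speed of the method at $x$ is proportional to the unknown number $Z(x)$. The stopping rule compensates for this, so that no running average has to be stored.

\renewcommand{\thealgorithm}{UFW}
\begin{algorithm}[ht]
\caption{Unbiased Frank-Wolfe}\label{alg:ufw}
\textbf{Input:} any $x^0\in\cC$, the bounds $D$ and $G$, and a length $\kappa\in{]0,D/n]}$.
\begin{algorithmic}[1]
\STATE $\eta\gets\kappa^2/(9GD^2)$ and $p\gets2\kappa^4/(9D^4)$
\FOR{$t=0,1,2,\dots$}
\STATE Sample $\xi_t$ and set $g^t\gets\nabla f(x^t,\xi_t)$; replace $g^t$ by $0$ if $3\eta\|g^t\|>1$
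\STATE Sample $\theta^t$ independently and uniformly on the unit sphere, and set $v^t\gets\lmo(-\theta^t)$
\STATE Compute $\lambda_t$ and $z_t$ from \eqref{eq:weights} with $(x,g,\theta)=(x^t,g^t,\theta^t)$
\STATE $x^{t+1}\gets x^t+\eta\lambda_t\,(v^t-x^t)$ \COMMENT{a FW step, since $\eta\lambda_t\in[0,1]$}
\STATE With probability $pz_t$, stop and return $x^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Boosting a Plain Batch}

When $K\geq2$ calls per iteration are available, we use Algorithm~\ref{alg:cbfw}. As in \cite{boost,source}, each round queries the LMO at the residual between the negative gradient and a candidate direction, which here is $\Lambda d_k$. There are two differences. The coefficients of the conical combination sum to at most $\Lambda$, and the candidate is selected by an optimality certificate instead of its alignment.

\renewcommand{\thealgorithm}{CBFW}
\begin{algorithm}[ht]
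\caption{Capped Boosted Frank-Wolfe}\label{alg:cbfw}
\textbf{Input:} $x^0\in\cC$, number of rounds $K\geq2$, batch size $b$, cap $\Lambda>0$, and horizon $T$.
\begin{algorithmic}[1]
\FOR{$t=0$ to $T-1$}
\STATE $g^t\gets$ the mean of $b$ new stochastic gradients at $x^t$; \quad $d_0\gets0$
\FOR{$k=0$ to $K-1$}
\STATE $v_k\gets\lmo(g^t+\Lambda d_k)$ and $\delta_k\gets\ip{g^t+\Lambda d_k}{x^t+d_k-v_k}$
\STATE $d_{k+1}\gets$ the minimizer of $\|g^t+\Lambda d\|$ over $d\in[d_k,\,v_k-x^t]$
\ENDFOR
\STATE $d^t\gets d_k$ for an index $k\in\{0,\dots,K-1\}$ with the smallest $\delta_k$
\STATE $x^{t+1}\gets x^t+d^t/\sqrt T$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Methods without a Gradient Estimator}

Our lower bound applies to the following class.

\begin{definition}[$(K,b,M)$-Method]\label{def:method}
Let $K,b,M$ be positive integers. The method is given $x^0\in\cC$. Let $A_t$ consist of $x^0$ and all LMO answers received before iteration $t$. In iteration $t$, the method proceeds as follows.
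\begin{enumerate}
\item It selects vectors $y_1,\dots,y_M\in\spn A_t$.
\item It then receives $b$ new samples and $K$ new standard Gaussian vectors, all independent of each other and of the past. It may evaluate the stochastic gradient of each sample at each $y_i$ that lies in $\cC$.
\item It makes at most $K$ successive LMO calls. Each query is a linear combination of the $y_i$, these gradients, these Gaussian vectors, and the earlier answers of the same iteration.
\end{enumerate}
After a possibly random number $\tau$ of iterations, it returns a point of $\conv A_\tau$. All coefficients and the decision to stop may depend on the instance and on everything that has happened so far.
\end{definition}

Scalar memory and step sizes are thus unrestricted, and a full active set may be used to form the iterates. The main restriction is that old gradients cannot appear as vectors in a query. Algorithm~\ref{alg:ufw} is a $(1,1,1)$-method, and Algorithm~\ref{alg:cbfw} is a $(K,b,1)$-method. Appendix~\ref{app:scope} gives further examples.

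\section{Analysis}\label{sec:analysis}

We first give the guarantees for one LMO call per iteration, and then the two sides of the noise floor. All proofs are in Appendix~\ref{app:proofs}.

\subsection{One Sample and One Oracle Call}

\begin{theorem}[Conical Decomposition in Expectation]\label{thm:decomp}
Let $x\in\cC$, $g\in\R^n$ and $\kappa>0$. With the notation of \eqref{eq:weights}, there is a vector $\nu$ such that
\[
\E_\theta\bigl[\lambda\,(v-x)\bigr]=-\frac{\kappa Z(x)}{n}\,(g+\nu)\qquad\text{and}\qquad\max_{y\in\cC}\ip{\nu}{y-x}\leq4n\kappa\|g\|.
\]
If $\cC$ contains the ball of radius $\kappa$ around $x$, then $\nu=0$.
\end{theorem}

At an interior point, and for small enough $\kappa$, this writes $-g$ exactly as a nonnegative mixture of the directions $v-x$. Near the boundary, $\nu$ is an approximate normal vector to $\cC$. It plays the part of the correction made by a projection.

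\begin{theorem}[Convergence without Variance Reduction]\label{thm:ufw}
Consider either setting of Section~\ref{sec:prelim}, and let Assumption~\ref{as:noise}(b) hold. Algorithm~\ref{alg:ufw} stops after at most $\frac92(D/\kappa)^{n+4}$ iterations in expectation, and its output $\hat x$ satisfies
\[
\E[\err(\hat x)]\leq\left(5+\frac{\Psi_0}{D^2}\right)nG\kappa.
\]
In particular, if $f$ is convex and $0<\varepsilon\leq GD$, then $\kappa=\varepsilon/(6nG)$ gives $\E[f(\hat x)]-f^\star\leq\varepsilon$ after at most $\frac92(6nGD/\varepsilon)^{n+4}$ iterations in expectation.
\end{theorem}

The accuracy need not be fixed in advance.

\begin{corollary}[Almost Sure Convergence]\label{cor:as}
Let $f$ be convex, and let Assumption~\ref{as:noise}(b) hold. Modify Algorithm~\ref{alg:ufw} by keeping a counter $j$, initially $1$, and using $\kappa=D/(nj^{1/3})$ and $\eta=\kappa^2/(9GD^2)$ in each iteration. In place of the stopping rule, increase $j$ by one with probability $z_t/(n+1)$. Then $x^t$ converges almost surely to a minimizer of \eqref{eq:P}.
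\end{corollary}

\begin{remark}
In the quasar-convex setting, the proofs do not use differentiability. Both results hold for a continuous convex $f$ when $\nabla f(x)$ denotes a subgradient. In the nonconvex setting, \eqref{eq:gaps} and Jensen's inequality show that $\E[\gap(\hat x)]$ also tends to zero with $\kappa$.
\end{remark}

\subsection{The Noise Floor}

For $\sigma>0$, define
\[
\varepsilon_0:=\frac{\sigma D}{\sqrt{bK}}.
\]
Boosting reaches this level in a polynomial number of iterations.

\begin{theorem}[Boosting Reaches the Floor]\label{thm:boost}
Consider either setting of Section~\ref{sec:prelim}, and let Assumptions~\ref{as:smooth} and~\ref{as:noise}(a) hold. The iterates of Algorithm~\ref{alg:cbfw} satisfy
\[
\frac1T\sum_{t=0}^{T-1}\E[\err(x^t)]\leq\frac{2F_0+\Lambda\Psi_0+LD^2}{2\sqrt T}+\frac{5\Lambda D^2}{K}+\frac{\sigma^2}{2\Lambda b}.
\]
For $\Lambda=K\varepsilon_0/(3D^2)$ and $T\geq(2F_0+\Lambda\Psi_0+LD^2)^2/\varepsilon_0^2$, the right-hand side is at most $4\varepsilon_0$.
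\end{theorem}

A constant factor below this level, the number of iterations becomes exponential for every method in the class.

\begin{theorem}[Lower Bound Below the Floor]\label{thm:lower}
Let $\sigma,D>0$ and $n\geq2(M+2K+b)$, and put $c=1/12800$. Let $0<\varepsilon\leq c\,\varepsilon_0$ and $0\leq L\leq\sigma^2/(8b\varepsilon)$. There are a polytope $\cC\subset\R^n$ of diameter at most $D$, an exact LMO, a starting vertex, and a convex quadratic $f$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}(a), with the following property. If a $(K,b,M)$-method returns $\hat x$ after $\tau$ iterations, and
\[
\E[f(\hat x)]-f^\star\leq\varepsilon\qquad\text{or}\qquad\E[\gap_L(\hat x)]\leq\varepsilon,
\]
then
\[
\E[\tau]\geq\frac12\left(\frac{c\,\varepsilon_0}{\varepsilon}\right)^{n-M-2K-b+1}.
\]
The Hessian of $f$ is $L$ times the identity. For $L=0$, the objective is linear and $\E\|\nabla f(x,\xi)\|^2\leq2\sigma^2$.
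\end{theorem}

For example, accuracy $c\,\varepsilon_0/2$ already costs at least $2^{n/2}$ iterations. Taking $K=b=M=1$, $L=0$ and $\sigma=G/\sqrt2$, and comparing with Theorem~\ref{thm:ufw}, gives the following.

\begin{corollary}[Complexity with One Sample and One Call]\label{cor:complexity}
Let $n\geq8$ and $0<\varepsilon\leq GD/20000$. Consider convex problems of diameter at most $D$ that satisfy Assumption~\ref{as:noise}(b). The smallest worst-case expected number of iterations with which a $(1,1,1)$-method can guarantee $\E[f(\hat x)]-f^\star\leq\varepsilon$ lies between
\[
\frac12\left(\frac{GD}{20000\,\varepsilon}\right)^{n-3}\qquad\text{and}\qquad\frac92\left(\frac{6nGD}{\varepsilon}\right)^{n+4}.
\]
\end{corollary}

\begin{remark}
Projected stochastic gradient descent solves the hard instance in $\mathcal{O}(\varepsilon^{-2})$ iterations without a gradient estimator. FW with the Heavy Ball estimator, which stores one extra vector, solves it in $\mathcal{O}(\varepsilon^{-3})$ iterations \cite{mokhtari}. Neither bound depends on $n$. The exponential cost appears only when both the projection and the estimator are removed.
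\end{remark}

\appendix
\section*{Appendices}
Appendix~\ref{app:discussion} describes the scope of the results. Appendix~\ref{app:proofs} contains the proofs.

\section{Additional Discussions}\label{app:discussion}

\subsection{Which Methods Does the Lower Bound Cover?}\label{app:scope}

Suppose that the algorithm of \cite{source} is started from the given point, with a batch mean as its estimator. Its residuals lie in the span of this mean, the iterate and the current answers. It is therefore a $(K,b,1)$-method, for any alignment tolerance and any step size. Vanilla, away-step and pairwise FW with batch gradients are $(1,b,1)$-methods. Stochastic conditional gradient sliding \cite{lanzhou}, with batches of size $b$ and inner loops truncated after $K$ calls, is a $(K,b,2)$-method.

The definition excludes queries that contain a stored gradient average, gradient table, residual or multiplier. It also excludes fixed coordinate vectors and coordinatewise operations on a query. We make no claim about arbitrary algorithms. For those, even the meaning of limited memory is unclear, since an exact real iterate can encode data in its digits.

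\subsection{What Remains Open}

We have not closed the gap between the exponents $n-3$ and $n+4$. For nonconvex objectives, the floor $\varepsilon_0$ is sharp for $\gap_L$ in the range of $L$ allowed by Theorem~\ref{thm:lower}. The same lower bound holds for the ordinary FW gap, but the upper bound obtained through \eqref{eq:gaps} is of order $\varepsilon_0+D\sqrt{L\varepsilon_0}$. Finally, Theorem~\ref{thm:boost} concerns the capped procedure. We do not claim that the procedure of \cite{boost,source} attains the floor.

\section{Proofs of Main Results}\label{app:proofs}

We begin with a potential function that handles both settings. Its nonconvex version is a multiple of the Moreau envelope, as in \cite{davis}.

\begin{lemma}[Potential]\label{lem:potential}
In either setting there is a continuous function $\Psi:\cC\to[0,\infty[$ with $\Psi(x^0)\leq\Psi_0$ and the following property. For every $x\in\cC$ there is a point $y_x\in\cC$ such that $\ip{\nabla f(x)}{x-y_x}\geq\err(x)$ and
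\[
\Psi(x')-\Psi(x)\leq\|x'-y_x\|^2-\|x-y_x\|^2\qquad\text{for all }x'\in\cC.
\]
\end{lemma}

\begin{proof}
\textbf{Case I}: quasar-convex setting. Take $\Psi(x)=\|x-x^\star\|^2$ and $y_x=x^\star$.

\noindent\textbf{Case II}: nonconvex setting. Take
\[
\Psi(x)=\min_{y\in\cC}\left\{\|x-y\|^2+\tfrac2L(f(y)-f^\star)\right\},
\]
and let $y_x$ be a minimizer. The choice $y=x^0$ gives $\Psi(x^0)\leq2F_0/L$. Using $y_x$ in the minimum that defines $\Psi(x')$ gives the displayed inequality. Applying smoothness twice, we get
\begin{align*}
\ip{\nabla f(x)}{x-y_x}&\geq f(x)-f(y_x)-\tfrac L2\|x-y_x\|^2\\
&=\max_{y\in\cC}\left\{f(x)-f(y)-\tfrac L2\|x-y\|^2\right\}\geq\gap_L(x).\qedhere
\end{align*}
\end{proof}

\subsection{Unbiased Frank-Wolfe}

\begin{lemma}[Integration by Parts on the Sphere]\label{lem:sphere}
Let $\Phi:\R^n\setminus\{0\}\to\R$ be locally Lipschitz and positively homogeneous of degree $k\in\{0,1\}$. Then
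\[
\E_\theta[\nabla\Phi(\theta)]=(n+k-1)\,\E_\theta[\Phi(\theta)\,\theta].
\]
\end{lemma}

\begin{proof}
The gradient exists almost everywhere and is homogeneous of degree $k-1$. In particular, it exists almost everywhere on the sphere. Apply the divergence theorem on $\{1\leq\|u\|\leq2\}$ and divide by the area of the unit sphere. This gives
\[
\left(\int_1^2r^{n+k-2}\,dr\right)\E_\theta[\nabla\Phi(\theta)]=(2^{n+k-1}-1)\,\E_\theta[\Phi(\theta)\,\theta].
\]
The integral equals $(2^{n+k-1}-1)/(n+k-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Extend $h$ to $\R^n$ by $h(u)=\max_{y\in\cC}\ip{u}{y-x}$. This function is nonnegative, convex, Lipschitz and homogeneous of degree one. For almost every $\theta$ it is differentiable, with $\nabla h(\theta)=v-x$. At such a unit vector, the gradient of $u\mapsto h(u)/\|u\|$ is $v-x-h\theta$.

For $j\in\{n,n+1\}$ and $s\geq0$, define
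\[
\varphi_j(s)=\int_s^\infty\min\{1,\kappa/r\}^j\,dr=
\begin{cases}
\kappa^js^{1-j}/(j-1),&s\geq\kappa,\\
\kappa-s+\kappa/(j-1),&s<\kappa.
\end{cases}
\]
These functions are continuously differentiable, and the explicit formula gives
\begin{equation}\label{eq:phi}
\varphi_j'(h)=-w^j,\qquad(j-1)\varphi_j(h)-hw^j=j(\kappa-h)_+,\qquad\varphi_{n+1}(h)=\frac{\kappa z}{n}.
\end{equation}

\noindent\textbf{The balancing term.} Apply Lemma~\ref{lem:sphere} with $k=0$ and $\Phi(u)=\varphi_n(h(u)/\|u\|)$. We obtain
\[
-\E_\theta[w^n(v-x-h\theta)]=(n-1)\,\E_\theta[\varphi_n(h)\theta].
\]
By \eqref{eq:phi}, this is
\begin{equation}\label{eq:first}
\E_\theta[w^n(v-x)]=-n\,\E_\theta[(\kappa-h)_+\theta].
\end{equation}

\noindent\textbf{The gradient term.} Apply the lemma with $k=1$ and $\Phi(u)=\varphi_{n+1}(h(u)/\|u\|)\ip{u}{g}$. We obtain
\[
-\E_\theta[w^{n+1}\ip{\theta}{g}(v-x-h\theta)]+\E_\theta[\varphi_{n+1}(h)]\,g=n\,\E_\theta[\varphi_{n+1}(h)\ip{\theta}{g}\theta].
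\]
By \eqref{eq:phi}, this is
\begin{equation}\label{eq:second}
\E_\theta[w^{n+1}\ip{\theta}{g}(v-x)]=\frac{\kappa Z(x)}{n}\,g-(n+1)\,\E_\theta[(\kappa-h)_+\ip{\theta}{g}\theta].
\end{equation}

\noindent\textbf{The boundary correction.} Multiply \eqref{eq:first} by $2\|g\|$ and subtract \eqref{eq:second}. This gives the claimed identity with
\[
\nu=\frac{n}{\kappa Z(x)}\,\E_\theta\bigl[(\kappa-h)_+\,a(\theta)\,\theta\bigr],\qquad a(\theta)=2n\|g\|-(n+1)\ip{\theta}{g}\in[0,\,4n\|g\|].
\]
Let $y\in\cC$. Whenever $(\kappa-h)_+>0$, we have $\ip{\theta}{y-x}\leq h<\kappa$. The definition of $z$ also gives $n\,\E_\theta[(\kappa-h)_+]\leq\kappa Z(x)$. Hence
\[
\ip{\nu}{y-x}\leq\frac{n\,\E_\theta[(\kappa-h)_+]}{\kappa Z(x)}\cdot4n\|g\|\kappa\leq4n\kappa\|g\|.
\]
If $\cC$ contains the ball of radius $\kappa$ around $x$, then $h\geq\kappa$ for every $\theta$, and so $\nu=0$.
\end{proof}

\begin{lemma}[One Step]\label{lem:step}
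Let Assumption~\ref{as:noise}(b) hold and put $\alpha=2\kappa^3/(9nGD^2)$. Conditionally on the past, an iteration of Algorithm~\ref{alg:ufw} satisfies, for every $y\in\cC$,
\[
\E_t\|x^{t+1}-y\|^2\leq\|x^t-y\|^2-\alpha Z(x^t)\bigl(\ip{\nabla f(x^t)}{x^t-y}-5nG\kappa\bigr).
\]
\end{lemma}

\begin{proof}
Write $x=x^t$ and $Z=Z(x)$, and note that $\alpha=2\eta\kappa/n$. The sampled gradient is discarded only if its norm exceeds $1/(3\eta)$. Therefore
\[
\|\E_t[g^t]-\nabla f(x)\|\leq3\eta G^2,\qquad\E_t\|g^t\|\leq G,\qquad\E_t\|g^t\|^2\leq G^2.
\]
Since $\theta^t$ is independent of $g^t$, Theorem~\ref{thm:decomp} applies conditionally on $g^t$. Averaging over $g^t$ gives
\[
2\eta\,\E_t\ip{\lambda_t(v^t-x)}{x-y}\leq-\alpha Z\bigl(\ip{\nabla f(x)}{x-y}-3\eta G^2D-4nG\kappa\bigr).
\]
Here $3\eta G^2D=G\kappa^2/(3D)\leq nG\kappa/2$. Next, $\lambda_t^2\leq9w^{2n}\|g^t\|^2\leq9z_t\|g^t\|^2$, so
\[
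\eta^2\,\E_t\|\lambda_t(v^t-x)\|^2\leq9\eta^2G^2D^2Z=\eta G\kappa^2Z=\alpha Z\cdot\frac{nG\kappa}{2}.
\]
Expanding $\|x^{t+1}-y\|^2$ and inserting these two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ufw}]
Since $\kappa\leq D/n$, we have $pz_t\leq2(n+1)/(9n^4)\leq1$, so the stopping rule is well defined. Let $S$ be the index of the iteration in which the algorithm stops. The event $\{S\geq t\}$ is determined before iteration $t$. On this event, the conditional probability that $S=t$ equals $pZ(x^t)$. Since $h\leq D$, we have $Z\geq(\kappa/D)^n$ everywhere. Hence
\[
\E[S+1]\leq\frac1p\left(\frac D\kappa\right)^n=\frac92\left(\frac D\kappa\right)^{n+4}.
\]

Lemma~\ref{lem:step} with $y=y_{x^t}$ and Lemma~\ref{lem:potential} give, on $\{S\geq t\}$,
\[
\alpha Z(x^t)\bigl(\err(x^t)-5nG\kappa\bigr)\leq\Psi(x^t)-\E_t[\Psi(x^{t+1})].
\]
Multiply by the indicator of $\{S\geq t\}$, take expectations and sum over $t$. The sums converge absolutely, because all the functions involved are bounded and $\E[S]<\infty$. By the formula for the stopping probability, the left side becomes $(\alpha/p)\,\E[\err(x^S)-5nG\kappa]$. The right side telescopes to $\Psi(x^0)-\E[\Psi(x^{S+1})]\leq\Psi_0$. Since $p/\alpha=nG\kappa/D^2$ and $\hat x=x^S$, the error bound follows. For convex $f$, use $\rho=1$ and $\Psi_0=D^2$.
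\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
We use the Robbins-Siegmund theorem \cite{rs} in the following form. Suppose that nonnegative adapted sequences satisfy $\E_t[V_{t+1}]\leq V_t-a_t+a_t'$, and that $\sum_ta_t'<\infty$ almost surely. Then, almost surely, $V_t$ converges and $\sum_ta_t<\infty$.

Let $j_t$ be the counter at the start of iteration $t$, and put $I_t=j_{t+1}-j_t$ and $Z_t=\E_t[z_t]$. Then $\E_t[I_t]=Z_t/(n+1)$. For each fixed value of the counter, this probability is bounded below by a positive number. Hence $j_t\to\infty$ almost surely, and
\[
\sum_tI_t\,j_t^{-4/3}=\sum_{j\geq1}j^{-4/3}<\infty,\qquad\sum_tI_t\,j_t^{-1}=\infty.
\]
Taking expectations in the first identity shows that $\sum_tZ_tj_t^{-4/3}<\infty$ almost surely. By L\'evy's extension of the Borel-Cantelli lemma, a series of adapted variables in $[0,1]$ diverges almost surely together with the series of their conditional means. The second identity therefore gives $\sum_tZ_t/j_t=\infty$ almost surely.

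Let $y$ be any minimizer. Lemma~\ref{lem:step} and convexity give constants $c_1,c_2>0$ such that
\[
\E_t\|x^{t+1}-y\|^2\leq\|x^t-y\|^2-c_1\frac{Z_t}{j_t}F_t+c_2\frac{Z_t}{j_t^{4/3}}.
\]
Thus, almost surely, $\|x^t-y\|$ converges and $\liminf_tF_t=0$. The convergence holds simultaneously for a countable dense set of minimizers, and then for all minimizers by the triangle inequality. By compactness and continuity, some subsequence of $(x^t)$ tends to a minimizer $\bar y$. Since $\|x^t-\bar y\|$ converges, its limit is zero.
\end{proof}

\subsection{Capped Boosted Frank-Wolfe}

The next lemma is the standard gap estimate for FW \cite{jaggi,lanzhou}. We include the proof to fix the constant.

\begin{lemma}[Certificate]\label{lem:cert}
In Algorithm~\ref{alg:cbfw}, we have $x^t+d^t\in\cC$ and
\[
\ip{g^t+\Lambda d^t}{x^t+d^t-y}\leq\frac{5\Lambda D^2}{K}\qquad\text{for all }y\in\cC.
\]
\end{lemma}

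\begin{proof}
The inner loop is FW with exact line search for $Q(d)=\ip{g^t}{d}+\frac\Lambda2\|d\|^2$ on $\cC-x^t$, and $\delta_k$ is its FW gap at $d_k$. Put $\Delta_k=Q(d_k)-\min_{\cC-x^t}Q$ and $B=\Lambda D^2$. Then $\delta_k\geq\Delta_k\geq0$, and
\begin{equation}\label{eq:inner}
\Delta_{k+1}\leq\Delta_k-a\delta_k+\tfrac12a^2B\qquad\text{for all }a\in[0,1].
\end{equation}
Induction with $a=2/(k+2)$ gives $\Delta_k\leq2B/(k+2)$ for $k\geq1$. Now let $j=\lfloor K/2\rfloor\geq1$ and $a=2/K$, so that $a(K-j)\geq1$. Summing \eqref{eq:inner} over $k=j,\dots,K-1$ yields
\[
\min_k\delta_k\leq\frac{\Delta_j}{a(K-j)}+\frac{aB}{2}\leq\frac{4B}{K}+\frac BK.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Write $\eta=1/\sqrt T$ and $\delta=5\Lambda D^2/K$, and abbreviate $x=x^t$, $g=g^t$, $d=d^t$ and $y=y_{x^t}$. Define $W=f-f^\star+\frac\Lambda2\Psi\geq0$. Smoothness and Lemma~\ref{lem:potential} give
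\[
W(x^{t+1})-W(x)\leq\eta\ip{\nabla f(x)}{d}+\tfrac12L\eta^2D^2+\eta\Lambda\ip{d}{x-y}+\tfrac12\eta^2\Lambda\|d\|^2.
\]
By Lemma~\ref{lem:cert}, $\Lambda\ip{d}{x-y}\leq\delta-\ip{g}{x-y}-\ip{g}{d}-\Lambda\|d\|^2$. Substituting, and using $\eta\leq1$ and Young's inequality, we get
\begin{align*}
\frac{W(x^{t+1})-W(x)}{\eta}&\leq\delta-\ip{g}{x-y}+\ip{\nabla f(x)-g}{d}-\tfrac\Lambda2\|d\|^2+\tfrac12L\eta D^2\\
&\leq\delta-\ip{g}{x-y}+\frac{\|g-\nabla f(x)\|^2}{2\Lambda}+\tfrac12L\eta D^2.
\end{align*}
We have $\E_t\ip{g}{x-y}\geq\err(x)$ and $\E_t\|g-\nabla f(x)\|^2\leq\sigma^2/b$. Take expectations, average over $t$, and use $W(x^0)\leq F_0+\Lambda\Psi_0/2$. This proves the first claim. With the stated $\Lambda$ and $T$, the three terms are at most $\frac12\varepsilon_0$, $\frac53\varepsilon_0$ and $\frac32\varepsilon_0$.
\end{proof}

\subsection{Lower Bound}

The hard set is a pyramid, and progress requires its apex. The oracle reveals the apex only for a query that is nearly orthogonal to the base. The gradient noise is parallel to the base, and the base has too few vertices for $K$ of them to cancel it.

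\begin{lemma}[A Wide Polytope with Few Vertices]\label{lem:base}
Let $H$ be a Euclidean space of dimension $n-1$, and let $1\leq K\leq n/4$. There is a finite set $V$ of at least $2K$ points on the sphere of radius $D/2$ in $H$ such that
\[
\binom{|V|}{K-1}\leq10^n\qquad\text{and}\qquad\max_{v\in V}\ip{u}{v}\geq\frac{D}{4\sqrt K}\|u\|\quad\text{for all }u\in H.
\]
\end{lemma}

\begin{proof}
Split $H$ into $K$ nonzero orthogonal subspaces, each of dimension at most $(n-1)/K+1$. In the unit sphere of each, take a maximal $1/2$-separated set. In dimension $m$, such a set has at least two points, and at most $5^m$ by comparing volumes. Let $V$ be the union of these sets, scaled by $D/2$.

Every $u\in H$ has a component of norm at least $\|u\|/\sqrt K$ in one of the subspaces. By maximality, the direction of this component is within distance $1/2$ of a chosen unit vector, so their inner product is at least $1/2$. This proves the second inequality. For the first, use $2K\leq|V|\leq K\,5^{(n-1)/K+1}$ and $K\leq n/4$:
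\[
\binom{|V|}{K-1}\leq\binom{|V|}{K}\leq\left(\frac{3|V|}{K}\right)^K\leq15^K5^{n-1}\leq10^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $q=n-M-2K-b+1$. The hypothesis on $n$ gives $n\leq2q$ and $K\leq n/4$.

\medskip\noindent\textbf{The instance.} Let $e_n$ be the last basis vector and $H=e_n^\perp$. Take $V\subset H$ from Lemma~\ref{lem:base}, and set
\[
\beta=\frac{\sigma}{\sqrt b},\qquad R=\frac{8\varepsilon}{\beta},\qquad s=\frac{4\sqrt K\,R}{D}=\frac{32\varepsilon}{\varepsilon_0}\leq\frac1{400}.
\]
Let $a=Re_n$ and $\cC=\conv(V\cup\{a\})$. Since $R\leq D/2$, the diameter of $\cC$ is at most $D$. The starting point is any element of $V$. The oracle returns an element of $V$ whenever one is optimal, and returns $a$ otherwise.

Let $\xi$ be a centered Gaussian vector in $H$ whose covariance is $\sigma^2/(n-1)$ times the identity of $H$. Define
\[
f(x,\xi)=\tfrac L2\|x\|^2-\ip{\beta e_n+\xi}{x},\qquad f(x)=\tfrac L2\|x\|^2-\beta\ip{e_n}{x}.
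\]
Assumptions~\ref{as:smooth} and~\ref{as:noise}(a) hold. For $L=0$, the second moment of the stochastic gradient is $\beta^2+\sigma^2\leq2\sigma^2$.

\medskip\noindent\textbf{Every point of the base has large error.} The condition on $L$ says that $LR\leq\beta$. Hence $f(a)\leq-\beta R/2=-4\varepsilon$. For $x\in\conv V$ we have $f(x)\geq0$, so $f(x)-f^\star\geq4\varepsilon$. Choosing $y=(x+a)/2$ in the definition of the regularized gap also gives
\[
\gap_L(x)\geq\tfrac12\left(\ip{\nabla f(x)}{x-a}-\tfrac L2\|x-a\|^2\right)=\tfrac12\bigl(f(x)-f(a)\bigr)\geq2\varepsilon.
\]
Both error measures are nonnegative on $\cC$. If $a$ is never returned, the output lies in $\conv V$. Under either accuracy hypothesis, the oracle must therefore return $a$ with probability at least $1/2$.

\medskip\noindent\textbf{Queries that reveal the apex.} Let $\Pi_H$ be the orthogonal projection onto $H$. If $\lmo(-u)=a$, then $R\ip{u}{e_n}>\max_{v\in V}\ip{u}{v}$. By Lemma~\ref{lem:base},
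\begin{equation}\label{eq:cone}
\|\Pi_Hu\|<s\,\ip{u}{e_n}.
\end{equation}

Consider an iteration before which $a$ has not been returned. Condition on the past and on the selected vectors $y_1,\dots,y_M$, all of which lie in $H$. Let $\xi_1,\dots,\xi_b$ be the new samples and $\zeta_1,\dots,\zeta_K$ the new Gaussian vectors. Every available gradient has the form $Ly_i-(\beta e_n+\xi_l)$.

Suppose that $a$ is returned in this iteration. The answers that precede its first appearance lie in a set $V'\subset V$ of size $K-1$. Hence some vector in
\begin{equation}\label{eq:span}
U+\spn\{\beta e_n+\xi_1,\dots,\beta e_n+\xi_b,\zeta_1,\dots,\zeta_K\},\qquad U=\spn(V'\cup\{y_1,\dots,y_M\}),
\end{equation}
satisfies \eqref{eq:cone}. We bound the probability of this event for a fixed $V'$, and then take a union bound. The union bound accounts for every adaptive choice of queries.

\medskip\noindent\textbf{A fixed set of answers.} The subspace $U\subset H$ has dimension at most $M+K-1$. Choose a subspace $H'\subset H$ orthogonal to $U$, of dimension $n-M-K$. Any vector in \eqref{eq:span} can be written as
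\[
u=u_0+\sum_{l=1}^b\gamma_l\frac{\sqrt{n-1}}{\sigma}(\beta e_n+\xi_l)+\sum_{j=1}^K\gamma_{b+j}\,\zeta_j,\qquad u_0\in U,\quad\gamma\in\R^{b+K}.
\]
In an orthonormal basis of $H'$, the projection of $u$ onto $H'$ is $\Gamma\gamma$. Here $\Gamma$ is an $(n-M-K)\times(b+K)$ matrix with independent standard Gaussian entries. Moreover, $\ip{u}{e_n}=\ip{\omega}{\gamma}$, where
\[
\omega_l=\sqrt{(n-1)/b}\quad(1\leq l\leq b),\qquad\omega_{b+j}=\ip{\zeta_j}{e_n}\quad(1\leq j\leq K).
\]
The vector $\omega$ is independent of $\Gamma$. We have $\|\omega\|^2=n-1+Y$, where $Y$ is chi-squared with $K$ degrees of freedom.

Given $\omega$, let $O$ be an orthogonal matrix with first column $\omega/\|\omega\|$. Then $\Gamma O$ is again a standard Gaussian matrix. Let $X$ be the squared distance from its first column to the span of its other $b+K-1$ columns. Then $X$ is independent of $\omega$ and is chi-squared with $(n-M-K)-(b+K-1)=q$ degrees of freedom. Changing variables by $O$ shows that
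\[
\min\left\{\|\Gamma\gamma\|^2:\ \ip{\omega}{\gamma}=1\right\}=\frac{X}{\|\omega\|^2}.
\]
Since $\|\Gamma\gamma\|\leq\|\Pi_Hu\|$, condition \eqref{eq:cone} forces $X\leq s^2(n-1+Y)$. By Markov's inequality and the chi-squared moment generating function, this has probability at most
\[
\E\exp\left(\frac{n-1+Y}{4}-\frac{X}{4s^2}\right)=\exp\left(\frac{n-1}{4}\right)2^{K/2}\left(1+\frac1{2s^2}\right)^{-q/2}\leq\exp\left(\frac n4\right)2^{(K+q)/2}s^q\leq2^ns^q.
\]
The last step uses $K+q\leq n$ and $\sqrt2\exp(1/4)<2$.

\medskip\noindent\textbf{Conclusion.} There are at most $10^n$ choices of $V'$. Given the past, the probability that $a$ first appears in the current iteration is therefore at most
\[
20^ns^q\leq(400s)^q=\left(\frac{\varepsilon}{c\,\varepsilon_0}\right)^q=:\pi.
\]
The event $\{\tau>t\}$, on which iteration $t$ is carried out, is determined before that iteration. Consequently,
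\[
\frac12\leq\mathbb{P}(a\text{ is returned})\leq\sum_{t\geq0}\pi\,\mathbb{P}(\tau>t)=\pi\,\E[\tau].\qedhere
\]
\end{proof}

\end{document}
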